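# Limits on the Step Size in Multiclass Boosting with Example Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

GrPloss and BoostMA enlarge the steps of AdaBoost.M1 so that base classifiers with accuracy below 1/2 can be used. We show that, with $K\ge3$ labels, this gives up the training error guarantee of AdaBoost.M1, even if the base learner always returns the most accurate multiway stump. For every small $\gamma$ we construct one training set with guaranteed base accuracy $1/2+\gamma$ on which no sequence of steps, all at least $C\gamma$, ever yields training error zero. Here $C$ is an absolute constant, and the steps are also the voting weights. The bound is optimal up to the value of $C$, and it fails for two labels. For the steps of GrPloss we find the exact threshold. Base accuracies bounded below by a number above $1-1/K$ drive the training error to zero. For any guaranteed accuracy below $1-1/K$, there is a training set on which GrPloss eventually misclassifies every example.

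**Keywords:** boosting, multiclass, lower bounds, step size, training error

## 1. Introduction

AdaBoost.M1 (Freund and Schapire, 1997) reaches training error zero if its base classifiers have weighted accuracy at least $1/2+\gamma$. To admit weaker base classifiers, Eibl and Pfeiffer (2005) changed its step size so that it is positive as soon as the accuracy exceeds a constant $c$. The resulting algorithm is BoostMA. With $K$ labels, the choice $c=1/K$ gives GrPloss in its form for normalized base classifiers. For base classifiers that predict a single label, this is also AdaBoost.M1W (Eibl and Pfeiffer, 2002) and SAMME (Zhu et al., 2009). Eibl and Pfeiffer bounded two weak performance measures, the pseudo-loss error and the maxlabel error, and suggested that changing $c$ during the run might help. Their bounds cannot extend to the training error in general, because accuracy above $1/K$ does not imply that a correct vote exists (Mukherjee and Schapire, 2013).

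We ask whether the bounds extend to the training error at least when the base classifiers are strong enough for AdaBoost.M1. For $K\ge3$ the answer is no. Section 2 shows that no choice of steps bounded away from zero can achieve this, however the steps depend on the data and the history. Section 3 finds the accuracy that GrPloss and BoostMA actually require. For GrPloss with 26 labels it is $25/26$, so base classifiers with 96% accuracy in every round can produce a vote that is wrong on every example. Section 4 gives an example that can be followed by hand.

The closest earlier work concerns the margins of two-class AdaBoost. Rätsch and Warmuth (2005) bounded the limiting margin from below. Rudin et al. (2007) showed that this bound is tight when the base learner need not return the best classifier. Rudin et al. (2004) found stable cycles with suboptimal margin for an exact base learner, and we take the idea of using an attracting cycle from them. Telgarsky (2013) proved that small steps suffice for nearly maximal margins. These results concern particular step rules, and the training error does reach zero. Our lower bounds concern the training error itself, and Theorem 1 treats all sequences of large steps at once.

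Let $S=\{(x_i,y_i):i=1,\dots,N\}$ be a training set, with repetitions allowed and labels in a set $Y$ of size $K$. It is *balanced* if all labels are equally frequent. A base classifier is a map $h:X\times Y\to[0,1]$ with $\sum_y h(x,y)=1$. It is *hard* if its values are 0 and 1. We write $\operatorname{logit}r=\ln(r/(1-r))$ and study the scheme in Figure 1, in which the base learner receives the weights themselves and not a resample. BoostMA uses
$$\alpha_t=\operatorname{logit}r_t-\operatorname{logit}c,$$
where we assume $r_t<1$. AdaBoost.M1 is the case $c=1/2$.

> **Initialization:** $D_1(i)=1/N$.
>
> **For** $t=1,\dots,T$:
> - Obtain $h_t$ from the base learner and put $r_t=\sum_iD_t(i)h_t(x_i,y_i)$.
> - Choose a step $\alpha_t>0$.
> - Set $D_{t+1}(i)\propto D_t(i)e^{-\alpha_th_t(x_i,y_i)}$.
>
> **Output:** $H_T(x)=\arg\max_y\sum_{t\le T}\alpha_th_t(x,y)$, with training error $\mathrm{err}_T$.

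Figure 1: Boosting with example weights and arbitrary steps

Unless stated otherwise, attributes take values in $Y$. A *stump* is a multiway stump (Holte, 1993): it selects one attribute and assigns a label to each of its $K$ values. The *exact learner* returns a stump with the largest $r_t$, breaking ties arbitrarily. The *guaranteed accuracy* of $S$ is
$$v(S)=\min_D\max_{\text{stumps }h}\sum_iD(i)h(x_i,y_i).$$
We use $K$ leaves because two leaves cannot guarantee accuracy above 1/2 once four labels occur.

## 2. Arbitrary Step Sizes

Section 2.1 recalls why small steps succeed and introduces our training sets. Section 2.2 proves that small steps are necessary. Section 2.3 shows that this necessity depends on having at least three labels.

### 2.1 An Upper Bound and a Construction

On a misclassified example the true label has at most half of the vote. Unravelling the update and using convexity, as in Schapire and Singer (1999), gives
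$$\mathrm{err}_T\le\prod_{t=1}^T\sum_iD_t(i)e^{-\alpha_t(h_t(x_i,y_i)-1/2)}\le\prod_{t=1}^T\left(r_te^{-\alpha_t/2}+(1-r_t)e^{\alpha_t/2}\right).\tag{1}$$
A factor on the right is below 1 exactly when $0<\alpha_t<2\operatorname{logit}r_t$. Since $2\operatorname{logit}(1/2+\gamma)>8\gamma$, the constant step $8\gamma$ reaches training error zero whenever $v(S)\ge1/2+\gamma$.

For the lower bounds we start from a *set system* $(\Omega,\mu,\mathcal A)$. Here $\Omega$ is finite, $\mu$ is a distribution on $\Omega$ with positive rational values, and $\mathcal A$ is a family of subsets of $\Omega$. Its training set has examples $(\omega,y,z)$ for all $\omega\in\Omega$ and all distinct $y,z\in Y$, repeated in proportion to $\mu(\omega)$. The label is $y$. Each $A\in\mathcal A$ defines an attribute, whose value is $y$ if $\omega\in A$ and $z$ otherwise. This training set is balanced. Let $h_A$ be the stump that predicts the value of attribute $A$.

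**Lemma 1** *Let $K\ge3$. Suppose that the example weights depend only on $\omega$, and that their marginal $P$ on $\Omega$ satisfies $\max_{A\in\mathcal A}P(A)>1/2$. Then the most accurate stumps are exactly the $h_A$ for which $P(A)$ is maximal.*

**Proof.** The examples on which attribute $A$ has a given value put weight $P(A)/K$ on that label and weight $(1-P(A))/(K(K-1))$ on each other label. A stump that assigns $k$ of the values to themselves therefore has accuracy
$$\frac kK\,P(A)+\Big(1-\frac kK\Big)\frac{1-P(A)}{K-1}.$$
The claim follows because $(1-P(A))/(K-1)\le1/2$. ∎

After a step with $h_A$, the weights still depend only on $\omega$. So, as long as Lemma 1 applies, round $t$ selects a heaviest set $A_t\in\mathcal A$, and the marginals satisfy
$$P_1=\mu,\qquad P_{t+1}(\omega)\propto P_t(\omega)e^{-\alpha_t1[\omega\in A_t]}.$$
All wrong votes on $(\omega,y,z)$ go to $z$. Hence this example is misclassified if its margin
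$$M(\omega)=\sum_{t\le T}\alpha_t\big(2\cdot1[\omega\in A_t]-1\big)$$
is negative.

### 2.2 A Lower Bound for All Sequences of Large Steps

**Theorem 1** *Let $K\ge3$, $C=2\cdot10^6$ and $0<\gamma\le1/C$. There is a balanced training set with $v(S)\ge1/2+\gamma$ and the following property. Every run of Figure 1 with the exact learner and steps $\alpha_t\ge C\gamma$ satisfies*
$$\mathrm{err}_T\ge\gamma\qquad\text{for all }T\ge1.$$

The steps have no upper bound and may be chosen with full knowledge of $S$. The construction has a few good stumps, which are right on slightly more than half of the examples, and many bad stumps, which are right on less than half. We show that the vote must give substantial weight either to the bad stumps or to a single good stump. Both cases cause errors.

**Proof.** Put $a=C\gamma\le1$ and $\eta=a/4000=500\gamma$. Choose an odd number $L=2\ell+1$ with
$$201/\eta\le L\le1/(2\gamma).$$
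Let $\Omega$ consist of the subsets of $\{1,\dots,L\}$ of size $\ell+1$, and let $\mu$ be uniform. The family $\mathcal A$ consists of

- the *good* sets $G_j=\{\omega:j\in\omega\}$ for $j=1,\dots,L$;
- the *bad* sets, which are all $B\subseteq\Omega$ with $\mu(B)\le1/2-\eta$.

Every $\omega$ lies in $\ell+1$ good sets. Averaging over these sets gives $v(S)\ge1/2+1/(2L)\ge1/2+\gamma$, and shows that Lemma 1 applies in every round. We call a round good or bad according to the selected set. In a good round $t$ we write $A_t=G_{j_t}$.

(i) The weights in a good round:

Let $t$ be good, let $E\subseteq G_{j_t}$, and let $\sigma:E\to\Omega\setminus G_{j_t}$ be injective. We claim that
$$U=\{\omega\in E:P_t(\sigma\omega)>e^{a/8}P_t(\omega)\}\quad\text{satisfies}\quad\mu(U)<\frac1{200}.\tag{2}$$
Let $k=\lceil(\eta+1/(2L))|\Omega|\rceil$. Since $|\Omega|\ge L$, we have $k\le2\eta|\Omega|$. If (2) fails, then $k/|U|\le400\eta=a/10$. Let $V$ consist of the $|U|-k$ heaviest elements of $\sigma(U)$. Then
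$$P_t(V)\ge(1-a/10)P_t(\sigma(U))>(1-a/10)(1+a/8)P_t(U)>P_t(U).$$
The set $(G_{j_t}\setminus U)\cup V$ has $|G_{j_t}|-k$ elements, so it is a bad set. It is heavier than $G_{j_t}$, which contradicts the choice of the learner.

(ii) Comparison of two good rounds:

Let $s<t$ be good rounds with $j_s\ne j_t$. Among rounds $s,\dots,t-1$, let $\lambda_j$ be the sum of the steps on $G_j$, let $\Lambda=\sum_j\lambda_j$, and let $b$ be the sum of the bad steps. We claim that any distinct $k_1,k_2\notin\{j_s,j_t\}$ satisfy
$$\lambda_{j_t}+\lambda_{k_1}+\lambda_{k_2}\le\lambda_{j_s}+b+\frac{\Lambda}{200}+\frac a4.\tag{3}$$
Among the other $L-4$ indices choose two, $k_3$ and $k_4$, with
$$\lambda_{k_3}+\lambda_{k_4}\le\frac{2\Lambda}{L-4}\le\frac\Lambda{200}.$$
Let $E$ consist of those $\omega$ that contain $j_t,k_1,k_2$ and none of $j_s,k_3,k_4$. Let $\sigma$ replace the first triple by the second. Comparing factors shows that
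$$\mu(E)=\frac{(\ell+1)\,\ell\,\ell\,(\ell-1)(\ell-1)(\ell-2)}{(2\ell+1)(2\ell)(2\ell-1)(2\ell-2)(2\ell-3)(2\ell-4)}\ge\frac1{64}.$$
Apply (2) to $\sigma$ in round $t$ and to $\sigma^{-1}$ in round $s$. Since $2/200<1/64$, some $\omega\in E$ satisfies both
$$P_t(\sigma\omega)\le e^{a/8}P_t(\omega)\qquad\text{and}\qquad P_s(\omega)\le e^{a/8}P_s(\sigma\omega).$$
The update rule now gives
$$\frac a4\ge\ln\frac{P_t(\sigma\omega)P_s(\omega)}{P_t(\omega)P_s(\sigma\omega)}\ge\lambda_{j_t}+\lambda_{k_1}+\lambda_{k_2}-\lambda_{j_s}-\lambda_{k_3}-\lambda_{k_4}-b,$$
which proves (3).

(iii) Concentration of the good steps:

Let $W_g$ and $W_b$ be the sums of the good and bad steps in rounds $1,\dots,T$. We claim:
$$\text{if }W_b\le W_g/200,\text{ then the steps on some }G_j\text{ sum to at least }W_g/24.\tag{4}$$
This is clear if the last good step is at least $W_g/4$, so assume that it is smaller. For a good round $s\le T$, put
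$$\phi(s)=(\text{sum of good steps before }s)-50\,(\text{sum of bad steps before }s).$$
Fix a good round $t\le T$ that maximizes $\phi$. Comparison with the last good round gives $\phi(t)\ge3W_g/4-50W_b\ge W_g/2$. Thus the good steps before $t$ sum to at least $W_g/2$.

For good $s\le t$, let $\lambda^s_j$, $\Lambda_s$ and $b_s$ be the quantities of (ii) for rounds $s,\dots,t-1$. Maximality of $\phi(t)$ gives $b_s\le\Lambda_s/50$. Let $\Psi_s$ be $\lambda^s_{j_t}$ plus the two largest values $\lambda^s_k$ with $k\ne j_t$. We prove
$$\Psi_s\ge\Lambda_s/4$$
by backward induction over the good rounds. For $s=t$ both sides vanish.

Let $s<t$, let $s'$ be the next good round, and let $k_1,k_2$ be the two indices used in $\Psi_{s'}$. Passing from $s'$ to $s$ adds $\alpha_s$ to the coordinate $j_s$ and changes no other coordinate. It therefore suffices to show $\Psi_s\ge\Psi_{s'}+\alpha_s/4$. This is immediate if $j_s\in\{j_t,k_1,k_2\}$.

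Otherwise put $\lambda=\lambda^s_{j_s}$, so that $\lambda\ge\alpha_s\ge a$. The induction hypothesis gives $\Lambda_s\le4\Psi_{s'}+\lambda$, and (3) gives
$$\Psi_{s'}\le\lambda+\frac{\Lambda_s}{40}+\frac a4\le\frac{\Psi_{s'}}{10}+\frac{51}{40}\lambda.$$
Hence $\Psi_{s'}\le3\lambda/2$, and one of $k_1,k_2$ carries weight at most $3\lambda/4$. Replacing that index by $j_s$ gains at least $\lambda/4\ge\alpha_s/4$. This completes the induction.

At the first good round we obtain $\Psi_s\ge W_g/8$. Since $\Psi_s$ is a sum of three coordinates, (4) follows.

(iv) The training error:

Put $W=W_g+W_b$ and $p=\mu(M<0)$. Then $\mathrm{err}_T\ge p$, and $M\ge-W$ everywhere.

If $W_b>W_g/200$, then $W_b\ge W/201$ and
$$-pW\le E_\mu M\le\frac{W_g}L-2\eta W_b\le-\frac{\eta W}{201}.$$
Thus $p\ge\eta/201>2\gamma$.

Otherwise take $j$ from (4). Given $j\notin\omega$, every other index lies in $\omega$ with probability $(\ell+1)/(2\ell)$. Therefore
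$$E_\mu[M\mid j\notin\omega]\le-\frac{W_g}{24}+\frac{W_g}\ell+W_b\le-\frac W{30}.$$
Since $\mu(j\notin\omega)\ge1/3$, we get $p\ge1/90>2\gamma$. ∎

Remarks: 1.) Suppose that BoostMA changes $c$ during the run but keeps the gap $r_t\ge c_t+\delta$ assumed in its analysis, where $0<\delta\le1/4$. The derivative of logit is at least 4, so $\alpha_t\ge4\delta$. By Theorem 1 with $\gamma=4\delta/C$, all such choices of $c_t$ fail on one training set on which AdaBoost.M1 succeeds.

2.) Likewise, no nondecreasing step rule $\alpha(r)$ with $\alpha(1/2)>0$ retains the guarantee of AdaBoost.M1. This includes every nondecreasing rule that gives positive weight to all classifiers better than random guessing.

3.) By (1), the order of the step size in Theorem 1 is optimal. We have not optimized $C$. The number of examples is exponential in $1/\gamma$, and the number of attributes is doubly exponential.

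### 2.3 The Case of Two Labels

Stumps are closed under permutations of the labels. With two labels, this allows one large step to cancel most of the preceding one.

**Theorem 2** *Let $K=2$ and $0<\gamma<1/2$. Suppose that the base learner maximizes $r_t$ over a class of hard classifiers that is closed under exchanging the labels and has guaranteed accuracy at least $1/2+\gamma$. For every $a>0$, steps $\alpha_t\ge a$ can be chosen so that $\mathrm{err}_{2T}\le(1-4\gamma^2)^{T/2}$ for all $T$.*

**Proof.** Put $\beta=\operatorname{logit}(1/2+\gamma)$ and $m_t(i)=2h_t(x_i,y_i)-1$. In an odd round $t$, let $E$ be the set of mistakes of $h_t$. Take $\alpha_t=\Gamma+\beta$, where $\Gamma\ge a$ is so large that, after the update, each example in $E$ outweighs the whole complement of $E$.

Exchanging the labels of $h_t$ gives a classifier that is right on all of $E$. So the best classifier $h_{t+1}$ is also right on all of $E$, and $m_t+m_{t+1}\ge0$ everywhere. Take $\alpha_{t+1}=\Gamma$. The two rounds together add at least $\beta m_t(i)$ to the margin $M(i)=\sum_s\alpha_sm_s(i)$. They therefore multiply $\frac1N\sum_ie^{-M(i)/2}$, which bounds the training error, by at most
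$$r_te^{-\beta/2}+(1-r_t)e^{\beta/2}\le\sqrt{1-4\gamma^2}.\qquad∎$$

## 3. GrPloss and BoostMA

For the steps of GrPloss and BoostMA, we now show that the condition $\alpha_t<2\operatorname{logit}r_t$ from (1) gives the exact threshold. We first construct a cycle of stumps. Each is accurate when it is selected, but most of them are wrong on any given example.

### 3.1 An Attracting Cycle

For $n=2m+1\ge3$ and $\alpha>0$, put
$$q=e^{-\alpha/n},\qquad\bar p=\frac{1-q^m}{1-q^n},\qquad u_n(\alpha)=\operatorname{logit}\bar p=\frac{m\alpha}n+\ln\frac{1-q^m}{1-q^{m+1}}.$$
The last fraction lies between $m/(m+1)$ and 1, so
$$\frac\alpha2-\frac\alpha{2n}-\frac1m\le u_n(\alpha)\le\frac\alpha2.\tag{5}$$

**Lemma 2** *Let $\beta$ be continuously differentiable near $\bar u=u_n(\alpha)$, with*
$$\beta(\bar u)=\alpha,\qquad0<\beta'(\bar u)<1+\frac q{2n^3}.$$
*For $1/2<r<\bar p$, there is a set system with $v(S)\ge r$ and the following property. Suppose that each round uses $h_A$ for a set $A$ of largest weight $p_t$, with step $\beta(\operatorname{logit}p_t)$. Then this set is always unique, $p_t>r$ for all $t$, and $\mathrm{err}_T=1$ for all large $T$.*

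**Proof.** (i) The cycle:

Let $\Omega_0$ consist of the $m$-element subsets of $\{0,\dots,n-1\}$, and let $F_j=\{\omega:j\in\omega\}$. For $x\in\mathbb R^n$ put $Q_x(\omega)\propto\exp(\sum_{j\in\omega}x_j)$. This distribution depends only on $x$ modulo constant vectors. Exchanging two indices shows that $x_i>x_j$ implies $Q_x(F_i)>Q_x(F_j)$.

Let $u(x)=\operatorname{logit}Q_x(F_0)$. A step on $F_0$, followed by a cyclic renaming of the indices, is the map
$$R(x)=\big(x_1,\dots,x_{n-1},\,x_0-\beta(u(x))\big).$$
Take $x^*_j=j\ln q$. Subtracting 1 modulo $n$ from all elements of $\omega$ is a bijection of $\Omega_0$. It multiplies the weight $Q_{x^*}(\omega)$ by $q^{n-m}$ if $0\in\omega$, and by $q^{-m}$ otherwise. Hence
$$1=Q_{x^*}(F_0)\,q^{n-m}+(1-Q_{x^*}(F_0))\,q^{-m},$$
which gives $Q_{x^*}(F_0)=\bar p$. It follows that $R(x^*)=x^*+(\ln q)(1,\dots,1)$. So $x^*$ is a fixed point modulo constants.

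(ii) The derivative:

Write $z_j=e^{x_j}$. Let $e_k$ be the elementary symmetric polynomials in $z_1,\dots,z_{n-1}$, and let $e_k^{(j)}$ be those with $z_j$ omitted. Polynomials of negative degree are zero. Then $u(x)=x_0+\ln(e_{m-1}/e_m)$. Using $e_k=e_k^{(j)}+z_je_{k-1}^{(j)}$, we find for $j\ge1$ that
$$w_j:=-\frac{\partial u}{\partial x_j}=z_j\,\frac{\big(e^{(j)}_{m-1}\big)^2-e^{(j)}_{m-2}e^{(j)}_m}{e_{m-1}e_m}.$$
The numerator of the fraction is symmetric and has degree at most two in each variable. A monomial in it with $2k$ variables of exponent one has coefficient $\binom{2k}k-\binom{2k}{k-1}>0$. Thus $w_j>0$. Also $\sum_jw_j=1$, because $u$ is invariant under adding constants.

At $x^*$, passing from $j$ to $j+1$ multiplies the factor $z_j$ by $q$ and one variable of that numerator by $1/q$. Hence $q\le w_{j+1}/w_j\le1/q$. In particular, two consecutive $w_j$ are both at least $q/n$.

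(iii) Stability:

With $\kappa=\beta'(\bar u)$, the Jacobian of $R$ at $x^*$ has characteristic equation
$$\zeta^n=(1-\kappa)+\kappa\sum_{j=1}^{n-1}w_j\zeta^j.\tag{6}$$
The root 1 belongs to the constant vectors. It is simple because $\kappa\sum_jjw_j\le\kappa(n-1)<n$.

If $0<\kappa\le1$, the right side of (6) is a convex combination. The triangle inequality excludes $|\zeta|>1$. If $|\zeta|=1$, it forces $\zeta^{n-1}=\zeta^n$, so $\zeta=1$.

Now let $1\le\kappa<1+q/(2n^3)$, and let $\zeta$ be a root with $|\zeta|=1$. Dividing (6) by $\zeta^n$ and taking real parts gives
$$\kappa\sum_jw_j|1-\zeta^{n-j}|^2=(\kappa-1)|1-\zeta^n|^2.$$
Since $|1-\zeta|\le|1-\zeta^k|+|1-\zeta^{k+1}|$, the two consecutive terms from (ii) make the left side at least $\frac q{2n}|1-\zeta|^2$. The right side is at most $(\kappa-1)n^2|1-\zeta|^2$. Again $\zeta=1$. So no other root reaches the unit circle as $\kappa$ increases from 1 through this range.

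In both cases the Jacobian has spectral radius below 1 modulo constants. In a suitable norm, $R$ therefore maps every sufficiently small closed ball $\mathcal B$ around $x^*$ into its interior.

(iv) The set system:

Choose integers with $r\le k'/k<\bar p$, and let $\Omega=\Omega_0\times\mathbb Z_k$. The family $\mathcal A$ consists of the $n$ sets $F_j\times\mathbb Z_k$ and the $k$ sets $\Omega_0\times\{i+1,\dots,i+k'\}$. Every point lies in $k'$ sets of the second kind, so $v(S)\ge k'/k\ge r$.

Choose $\mathcal B$ so small that, throughout it, $x_0$ is the unique largest coordinate, $Q_x(F_0)>k'/k$, and $\beta(u(x))>\alpha/2$. Take $x\in\mathcal B$ with all $e^{x_j}$ rational. Let $\mu$ be the product of $Q_x$ and the uniform distribution on $\mathbb Z_k$.

By induction, the sets of the second kind keep weight $k'/k$, the sets of the first kind are selected cyclically, and the renamed state stays in $\mathcal B$. The total steps on the $n$ selected sets therefore have bounded differences, while their sum tends to infinity. On every example the true label's share of the vote tends to $m/n<1/2$. The rest goes to a single wrong label. ∎

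### 3.2 The Threshold

We allow a shrinkage factor $\nu\in(0,1]$. For $c<1/2$ the step is $\beta(\operatorname{logit}r_t)$, where
$$\beta(u)=\nu(u-\operatorname{logit}c).$$
The equation $\beta(u)=2u$ has the solution $u^*=\frac\nu{2-\nu}\ln\frac{1-c}c>0$. Define $r^*$ by $\operatorname{logit}r^*=u^*$.

(i) Above the threshold:

With $u=\operatorname{logit}r_t$, the factor in (1) equals $\cosh((u-\beta(u))/2)/\cosh(u/2)$. For $u\ge u_0>u^*$, the ratio $\beta(u)/u$ stays in a compact subinterval of $(0,2)$. Hence $|u-\beta(u)|\le\theta u$ for some $\theta<1$. Every factor is then at most $\cosh(\theta u_0/2)/\cosh(u_0/2)<1$.

(ii) Below the threshold:

The function $\beta(\alpha/2)-\alpha$ changes sign at $2u^*$. By (5) and the intermediate value theorem, for large odd $n$ the equation $\beta(u_n(\alpha))=\alpha$ has a solution, and these solutions can be taken to converge to $2u^*$. Then $\bar p\to r^*$. Since $\beta'=\nu$, Lemma 2 applies to any $r\in(1/2,r^*)$ once $n$ is large. By Lemma 1, the run described there is the run of the exact learner.

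Together, the two parts give the following result.

**Theorem 3** *Let $K\ge3$, $0<c<1/2$ and $0<\nu\le1$. Use the steps $\alpha_t=\nu(\operatorname{logit}r_t-\operatorname{logit}c)$ in Figure 1.*

*(i) If $r_t\ge r>r^*$ for all $t$, then $\mathrm{err}_T$ is exponentially small in $T$.*

*(ii) For every $r<r^*$, there is a balanced training set with $v(S)\ge r$ on which the exact learner gives $\mathrm{err}_T=1$ for all large $T$.*

*Without shrinkage, $r^*=1-c$. In particular, the threshold for GrPloss and SAMME is $1-1/K$.*

Remarks: 1.) Since $r^*>1/2$, no fixed shrinkage restores the guarantee of AdaBoost.M1.

2.) The failure does not depend on exact multiplicities. Take $r>1/2$ and draw a large independent sample from the constructed training set. With probability tending to one, the frequency of each $(\omega,y,z)$ changes by a factor close to 1. The best stump is unique throughout the compact ball $\mathcal B$, so it remains the best. The perturbed update still maps $\mathcal B$ into itself. Part (iv) of the proof of Lemma 2 then shows that the test error is also 1 for all large $T$, although a majority vote of stumps has test error 0.

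### 3.3 Other Base Classifiers

The stumps of Eibl and Pfeiffer predict label proportions, and SAMME is often used with greedy trees. The construction extends to both kinds of prediction.

**Theorem 4** *Consider Figure 1 with the steps of GrPloss.*

*(i) Let the base learner use multiway stumps whose leaves predict weighted label proportions, choosing the attribute that maximizes $r_t$. For all sufficiently large $K$, there is a balanced training set with $v(S)\ge1-5/K$ on which $r_t\ge1-5/K$ for all $t$ and $\mathrm{err}_T=1$ for all large $T$.*

*(ii) Let $K=2^d\ge4$ and $r<1-1/K$. Let the base learner grow a binary tree of depth $d$ greedily by the Gini criterion (Breiman et al., 1984), with weighted majority labels in the leaves. There is a balanced training set with binary attributes on which $r_t\ge r$ for all $t$ and $\mathrm{err}_T=1$ for all large $T$, although some majority vote of depth-$d$ trees makes no error.*

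**Proof.** (i) If $P(A)=p$, the stump for $A$ gives confidence $p$ to the attribute value and $(1-p)/(K-1)$ to every other label. Its accuracy is
$$g(p)=p^2+\frac{(1-p)^2}{K-1}.$$
We have $g(p)>g(p')$ whenever $p>\max(p',2/K)$. So the learner selects the heaviest set, provided its weight exceeds $2/K$. Adding a constant to all confidences changes neither the weights nor the vote. The round is therefore equivalent to using $h_A$ with step
$$\beta(u)=\frac{Kp-1}{K-1}\,\ln\frac{(K-1)g(p)}{1-g(p)},\qquad u=\operatorname{logit}p.$$
Let $K\to\infty$ with $u-\ln K$ bounded. Then $1-p=O(1/K)$ and $1-g(p)=2(1-p)(1+O(1/K))$. Using $dp/du=p(1-p)$, we obtain, uniformly in this range,
$$\beta(u)=u+\ln(K/2)+o(1),\qquad\beta'(u)=1+O\Big(\frac{\ln K}K\Big).$$

Take $m=\lceil(\ln K)^2\rceil$. For $\alpha=2\ln(K/2)+\tau$ with $|\tau|\le1$, inequality (5) gives $\beta(u_n(\alpha))-\alpha=-\tau/2+o(1)$. This expression thus has a zero with $\tau=o(1)$. At this zero, $\bar p=1-(2+o(1))/K$ and $q\to1$. Since $(\ln K)/K=o(n^{-3})$, Lemma 2 applies with $r=1-2.5/K$. Finally, $r_t=g(p_t)\ge p_t^2\ge1-5/K$.

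(ii) We may take $r$ as close to $1-1/K$ as we wish. Use the training set of Theorem 3, identify $Y$ with $\mathbb F_2^d$, and replace each attribute by its $d$ bits. Every $h_A$ is now a tree of depth $d$. It suffices to show that the greedy tree is $h_A$ when $A$ is the unique heaviest set and $p=P(A)>r$.

The Gini criterion maximizes the purity $\sum_{\text{cells}}D(\text{cell})\sum_yD(y\mid\text{cell})^2$. Bit $b$ of attribute $A'$ equals $y_b+\xi_b1[\omega\notin A']$. Here $\xi=y+z$ is uniform on the nonzero vectors, and $y,\xi,\omega$ are independent. Every nontrivial character of $\xi$ has mean $-1/(K-1)$. Put $\chi(p)=(Kp-1)/(K-1)$. By Parseval's identity, testing $k$ distinct bit positions, taken from attributes $A^1,\dots,A^k$, gives purity
$$\frac1K\Big(1+\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}\chi\Big(P\Big(\bigcap_{i\in I}A^i\Big)\Big)^2\Big).$$

Suppose that $k<d$ bits of $A$ have been tested. Another bit of $A$ raises the purity to $(1+(2^{k+1}-1)\chi(p)^2)/K$. A new position from another attribute gives strictly less, since $|\chi(p')|<\chi(p)$ for $0\le p'<p$. A position already tested gives at most $2^k/K$, because the other $d-k$ bits of $y$ remain uniform. This is also strictly less if
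$$\chi(p)^2>\frac{K-2}{2(K-1)},$$
which holds for $p>r$ when $r$ is close to $1-1/K$ and $K\ge4$.

Simultaneous translations of $y$ and $z$ preserve the weights and permute the $2^k$ cells transitively. They map each test to itself or its complement, so a test has the same gain in every cell. By induction, every node therefore selects an unused bit of $A$. The leaves determine the value of $A$, and this value is their majority label. ∎

## 4. Example

The smallest cycle can be computed exactly. Let $K=13$, $n=3$, $m=1$ and $q=1/3$. The three elements of $\Omega_0$ form groups with initial weights $9/13$, $3/13$ and $1/13$. Take $k'=2$ and $k=3$ in Lemma 2. The training set has six attributes and $13\cdot3\cdot13\cdot12=6084$ examples.

Three of the attributes are each right on two thirds of every group, and their majority vote makes no error. Each of the other three is right on exactly one group. Since $9/13>2/3$, GrPloss selects the attribute for the heaviest group. Its step is $\ln(12\cdot9/4)=\ln27$, which permutes the group weights (Table 1).

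| Round | $13\times$ group weights | $r_t$ | Votes for the true label after the round, by group |
|---|---|---|---|
| 1 | 9, 3, 1 | 9/13 | 1, 0, 0 |
| 2 | 1, 9, 3 | 9/13 | 1, 1, 0 |
| 3 | 3, 1, 9 | 9/13 | 1, 1, 1 |
| 4 | 9, 3, 1 | 9/13 | 2, 1, 1 |
| 5 | 1, 9, 3 | 9/13 | 2, 2, 1 |

Table 1: The first rounds of GrPloss. On each example, all other votes go to one wrong label.

The pseudo-loss error counts the examples whose true label has less than a fraction $1/K$ of the vote. It is 0 from round 3 on. The training error is 1 from round 5 on. By (1), AdaBoost.M1 with the same learner has training error at most $(8/9)^{T/2}$, and so makes no errors after 150 rounds.

## 5. Conclusion

With at least three labels, the steps that let GrPloss and BoostMA use weak classifiers can make them fail with accurate ones, even under an exact base learner. For GrPloss the critical accuracy is $1-1/K$. Within the scheme of Figure 1, any method that reaches training error zero whenever accuracy $1/2+\gamma$ is guaranteed must be willing to take steps of size $O(\gamma)$.

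These are worst-case results for boosting by reweighting. They do not cover two-leaf stumps, resampling, or voting weights that are refitted afterwards. We also leave open the best constant in Theorem 1, and whether it holds for training sets of size polynomial in $1/\gamma$.
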